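# A SHORT PROOF OF THE $L_1$ OPTIMALITY OF SUPERKERNELS

Claude

*Autonomous unpublished manuscript*

Let $J_n(K,h)$ be the expected $L_1$ error of the kernel density estimate with kernel $K$ and smoothing factor $h$. For a class of very smooth densities, Devroye (1992) obtained

$$\inf_L\,\sup_K\,\limsup_{n\to\infty}\frac{\inf_h J_n(L,h)}{\inf_h J_n(K,h)}=1,$$

where $L$ ranges over the superkernels, together with an explicit bound for each $L$. We give a short proof with the same constants. The superkernel is given a fixed multiple of its competitor's smoothing factor, so that neither infimum over $h$ has to be evaluated. Several regularity conditions turn out to be unnecessary.

*Key words and phrases.* Kernel estimate, superkernel, $L_1$ error, asymptotic optimality, sampling series.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the real line, with characteristic function $\varphi$. A *kernel* is a real integrable function $K$ with $\int K=1$. With $K_h(x)=K(x/h)/h$ and $h>0$, the kernel estimate [Akaike (1954), Rosenblatt (1956), Parzen (1962)] is

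$$f_{nh}(x)=\frac1n\sum_{i=1}^n K_h(x-X_i).$$

Its expected error and its bias will be denoted by

$$J_n(K,h)=\mathbb E\int|f_{nh}-f|,\qquad B(K,h)=\int|f*K_h-f|.$$

For square error, the merits of kernels whose Fourier transform is flat near the origin go back to Watson and Leadbetter (1963) and Davis (1975, 1977). In $L_1$, Theorem 5 of Devroye (1992) says that when $\varphi$ decreases quickly and regularly, no fixed kernel is asymptotically better than the class of superkernels.

The original proof is the only one known to us. It bounds the two optimal errors separately, by means of an implicitly defined smoothing factor and a two-parameter family of minimization problems, and then compares the minima. It passes through Lemmas 1–4, Theorem 1 and part of the proof of Theorem 3 of that paper. It also imports a Berry–Esseen inequality for first moments, a convergence theorem for integrals of square roots of convolutions, and the necessity of $nh\to\infty$ for consistency [Devroye and Györfi (1985), Devroye (1987)].

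Theorem 1 below contains Devroye's theorem. We deduce it directly from two lemmas, without the minimization problems or the three imported results. Beyond elementary Fourier analysis and integration, we need only Lindeberg's central limit theorem. Our bias lemma takes a few more lines than its predecessor, whose proof has a gap (Remark 1). No kernel is required to be a strong approximate identity, and Section 5 removes two conditions on $\varphi$ as well.

Several ingredients are borrowed. The lower bound for the bias through $\varphi$ and Parseval's identity is Devroye's, as is the idea of playing a uniform bound against $\int f^\alpha$. Lemma 2 is a version of his Lemmas 2 and 4, proved by a standard argument [compare Stepanova (2011)]. In $L_2$, Glad, Hjort and Ushakov (2007, Sections 4 and 5) compare the sinc kernel with other kernels by rescaling and then comparing biases. This is the closest precedent we know for our comparison. Lemma 1 combines three devices from approximation theory: Lebesgue's inequality [see Stepanova (2011), Section 2.3], the aliasing bound for sampling series [Brown (1967)], and averaging over shifts of the sampling grid for exponents below 1 [see Burinska, Runovski and Schmeisser (2000)].

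**2. Matching the smoothing factors.** We first describe the argument informally. Scale the competitor $K$ so that $\pi\int K^2=1$. By Parseval's identity, its Fourier transform must differ from 1 at some frequency $a\in(0,1)$. Its error at $h$ is then at least a constant times $|\varphi(a/h)|$.

Now run the superkernel $L$ at $h/\lambda$. For a suitable constant $\lambda>1$, the fast decay of $\varphi$ makes the bias of $L$ negligible next to the error of $K$. The variation of $L$ is asymptotically $\sqrt{\lambda\pi\int L^2}$ times that of $K$, and this is the constant in the theorem. We never need to know the rate at which $h$ or the error tends to zero.

**3. Bounds for the bias and the variation.** We write $\hat g(t)=\int e^{itx}g(x)\,dx$, so that $\varphi=\hat f$, and put

$$\Phi(u)=\int_{|t|\ge u}|\varphi(t)|\,dt.$$

When $\varphi$ is integrable, we use the bounded continuous version of $f$ given by Fourier inversion.

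The following definitions are those of Devroye (1992). A *superkernel* is a kernel $L$ such that $\hat L$ is integrable, $\hat L=1$ on $[-1,1]$ and $|\hat L|<1$ elsewhere. In particular, $L$ is bounded. The class $M$ consists of all $g$ with $\int(1+|x|^p)|g(x)|\,dx<\infty$ for some $p>1$. For a density $f\in M$, the constant

$$A=\sqrt{2/\pi}\int\sqrt f$$

is positive, and it is finite by the Cauchy–Schwarz inequality.

LEMMA 1. *Let $L$ be a superkernel and let $a,\alpha\in(0,1)$. There is a constant $C$, depending only on $L$, $a$ and $\alpha$, such that for every density $f$ with $\varphi$ and $f^\alpha$ integrable, and every $h>0$,*

$$B(L,h)\le C\,\Phi(a/h)^{1-\alpha}\int f^\alpha. \tag{1}$$

PROOF. Both sides are unchanged when $f$ is translated, and when the pair $(f,h)$ is replaced by $(hf(h\,\cdot),1)$. We may thus take $h=1$. Since $\int_0^1\sum_{k\in\mathbb Z}f(y+k)^\alpha\,dy=\int f^\alpha$, we may also assume that $\sum_k f(k)^\alpha\le\int f^\alpha$.

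Fix a Schwartz function $V$ with $\hat V=1$ on $[-a,a]$ and $\hat V=0$ off $[-1,1]$, and set

$$r(x)=f(x)-\sum_k f(k)V(x-k).$$

As $\hat V\hat L=\hat V$, we have $V*L=V$, and so $f-f*L=r-r*L$. Therefore

$$B(L,1)\le\Big(1+\int|L|\Big)\int|r|\le\Big(1+\int|L|\Big)\big(\sup|r|\big)^{1-\alpha}\int|r|^\alpha.$$

By the subadditivity of $u\mapsto u^\alpha$,

$$\int|r|^\alpha\le\Big(1+\int|V|^\alpha\Big)\int f^\alpha.$$

It remains to bound $\sup|r|$ by a constant times $\Phi(a)$. Fourier inversion gives

$$r(x)=\frac1{2\pi}\int\varphi(t)\Big[e^{-itx}-\sum_k V(x-k)e^{-itk}\Big]dt.$$

The sum is the Fourier series on $[-\pi,\pi]$ of the smooth function $t\mapsto\hat V(t)e^{-itx}$. Hence the bracket vanishes for $|t|\le a$. For all other $t$, its modulus is at most $1+\sup_x\sum_k|V(x-k)|<\infty$. □

REMARK 1. Lemma 1 of Devroye (1992) obtains a bound like (1), with $a=1$, from the inequality $B(L,h)\le2\int\min(f,\Phi(1/h)/\pi)$. This step needs $(f-f*L_h)_+\le f$, which fails wherever $f*L_h<0$. In fact, the right-hand side is at most 2, while $B(L,h)\to1+\int|L|>2$ as $h\to\infty$. The sampling series above is there to handle the negative values of $L$.

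LEMMA 2. *Let $f\in M$ be a bounded continuous density and let $K$ be a bounded kernel. Along any sequence of pairs $(n,h)$ with $h\to0$ and $nh\to\infty$,*

$$J_n(K,h)\ge(A+o(1))\sqrt{\frac{\int K^2}{nh}}. \tag{2}$$

*If moreover $K\in M$, then*

$$J_n(K,h)\le(A+o(1))\sqrt{\frac{\int K^2}{nh}}+B(K,h). \tag{3}$$

PROOF. Fix $x$. The variable $Z(x)=\sqrt{nh}\,(f_{nh}(x)-f*K_h(x))$ is a sum of independent centered terms, each bounded by $2\sup|K|/\sqrt{nh}\to0$. By dominated convergence,

$$\mathbb EZ(x)^2=f*(K^2)_h(x)-h\,(f*K_h(x))^2\to f(x)\int K^2=:\sigma(x)^2.$$

By Lindeberg's theorem, or trivially if $\sigma(x)=0$, the variable $Z(x)$ tends in law to $\sigma(x)N$, where $N$ is standard normal. The second moments are bounded, so

$$\mathbb E|Z(x)+b|\to\mathbb E|\sigma(x)N+b|\qquad\text{for every real } b.$$

By symmetry and convexity, this limit is smallest at $b=0$, where it equals $\sqrt{2/\pi}\,\sigma(x)$.

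Write $\sqrt{nh}\,(f_{nh}(x)-f(x))=Z(x)+\beta$, where $\beta$ is not random. Along subsequences on which $\beta$ converges, we use the last display. Along those on which $|\beta|\to\infty$, we use $\mathbb E|Z(x)+\beta|\ge|\beta|$. Together these give

$$\liminf\sqrt{nh}\;\mathbb E|f_{nh}(x)-f(x)|\ge\sqrt{2/\pi}\,\sigma(x),$$

and (2) follows from Fatou's lemma.

For (3), by the triangle inequality it suffices to show that $\int\mathbb E|Z|\to\sqrt{2/\pi}\int\sigma$. Since $\mathbb EZ^2\le\sup f\int K^2$, bounded convergence gives this on every interval $[-R,R]$. For the tails, take a $p>1$ that serves for both $f$ and $K$ in the definition of $M$. When $h\le1$, the Cauchy–Schwarz inequality and $\mathbb EZ^2\le f*(K^2)_h$ yield

$$\Big(\int_{|x|>R}\mathbb E|Z|\Big)^2\le\int_{|x|>R}\frac{dx}{|x|^p}\;\iint(|x|+|y|)^pf(x)K(y)^2\,dx\,dy.$$

The double integral is finite because $K$ is bounded. The bound does not depend on $(n,h)$ and tends to zero as $R\to\infty$. □

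**4. The optimality theorem.** Put $\Lambda=\log(1/\Phi)$. Recall that $\Lambda$ is *regularly varying of order* $\theta$ if $\Lambda(\lambda u)/\Lambda(u)\to\lambda^\theta$ as $u\to\infty$ for every $\lambda>1$. It is *rapidly varying* if all these limits are infinite.

THEOREM 1. *Let $L\in M$ be a superkernel and let $K$ be a bounded kernel. Let $f\in M$ be a density with $0<\Phi(u)<\infty$ for all $u$. Assume that $|\varphi|$ is nonincreasing on $[0,\infty)$ and that*

$$\xi:=\inf_{u\ge0}\frac{\sup_{|t|\ge u}|\varphi(t)|}{\Phi(u)}>0.$$

(i) *If $\Lambda$ is regularly varying of order $\theta>0$ and $\int f^\alpha<\infty$ for some $\alpha\in(0,1/2]$, then*

$$\rho:=\limsup_{n\to\infty}\frac{\inf_hJ_n(L,h)}{\inf_hJ_n(K,h)}\le(1-\alpha)^{-1/(2\theta)}\sqrt{\pi\int L^2}.$$

(ii) *If the conditions of* (i) *hold for every $\alpha\in(0,1/2]$, or if $\Lambda$ is rapidly varying, then $\rho\le\sqrt{\pi\int L^2}$.*

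This is Devroye's Theorem 5 without its assumption that $L$, $L^2$, $K$ and $K^2$ are strong approximate identities. The positivity of $\Phi$ is his condition $T=\infty$, and its finiteness is implicit in his conditions on $\Lambda$.

PROOF. In case (i), fix any $\lambda>(1-\alpha)^{-1/\theta}$. If $\Lambda$ is rapidly varying, take $\alpha=1/2$ and fix any $\lambda>1$. Either way, $\int f^\alpha<\infty$ and $\lim(1-\alpha)\Lambda(\lambda u)/\Lambda(u)>1$. Since $\Lambda(u)\to\infty$, it follows that

$$\Phi(\lambda u)^{1-\alpha}=o(\Phi(u))\qquad\text{as } u\to\infty. \tag{4}$$

We show that $\rho\le\sqrt{\lambda\pi\int L^2}$. All the assertions then follow on letting $\lambda$ decrease to its lower limit and, for the first case of (ii), letting $\alpha\downarrow0$.

STEP 1. Replacing $K$ by $K_s$ does not change $\inf_hJ_n(K,h)$, so we may assume that $\pi\int K^2=1$. Then $\int_0^\infty|\hat K|^2=1$ by Parseval's identity. Being continuous, $\hat K$ cannot equal 1 throughout $(0,1)$. Choose $a\in(0,1)$ with $\hat K(a)\ne1$. By Jensen's inequality, for every $t$,

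$$J_n(K,h)\ge B(K,h)\ge|1-\hat K(th)|\,|\varphi(t)|. \tag{5}$$

Take $t=a/h$ and note that $|\varphi(t)|\ge\xi\Phi(t)$. With $\gamma=\xi|1-\hat K(a)|>0$, we get

$$J_n(K,h)\ge\gamma\,\Phi(a/h)\qquad\text{for all } n \text{ and } h. \tag{6}$$

STEP 2. Consider any sequence of pairs $(n,h)$ along which $J:=J_n(K,h)\to0$. By (6), $J>0$ and $h\to0$. We claim that $nh\to\infty$.

Let $m=\lceil1/(nhJ)\rceil$, so that $1/J\le mnh\le nh+1/J$. An estimate based on $mn$ observations is an average of $m$ estimates based on $n$ observations each, whence $J_{mn}(K,h)\le J$. Applying (2) to the pairs $(mn,h)$ gives

$$A^2/\pi+o(1)\le mnh\,J^2\le nh\,J^2+J.$$

As $J\to0$, this proves the claim. In particular $n\to\infty$, which shows that $\inf_hJ_n(K,h)>0$ for each fixed $n$.

STEP 3. Along any such sequence, (3) and (1) give

$$J_n(L,h/\lambda)\le(A+o(1))\sqrt{\frac{\lambda\int L^2}{nh}}+C\,\Phi(\lambda a/h)^{1-\alpha}\int f^\alpha.$$

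The last term is $o(J)$ by (4) and (6). Also, $J\ge(A+o(1))/\sqrt{\pi nh}$ by (2). Hence

$$J_n(L,h/\lambda)\le\Big(\sqrt{\lambda\pi\textstyle\int L^2}+o(1)\Big)J_n(K,h). \tag{7}$$

STEP 4. We may suppose that $\rho>0$. Pass to a subsequence on which the ratio defining $\rho$ tends to $\rho$. Its numerator tends to zero, by (3) and (1) with $h=n^{-1/2}$, and therefore so does its denominator. Choose $h_n$ with $J_n(K,h_n)\sim\inf_hJ_n(K,h)$. Then (7), applied to the pairs $(n,h_n)$, gives $\rho\le\sqrt{\lambda\pi\int L^2}$. □

REMARK 2. For the densities of part (ii), we obtain the identity in the abstract, with $K$ ranging over all bounded kernels. Taking $K=L$ shows that the supremum is at least 1. In the other direction, let $\hat L$ be smooth and even, equal to 1 on $[-1,1]$, with values in $[0,1)$ elsewhere, and zero off $[-1-\varepsilon,1+\varepsilon]$. Then $L$ is a superkernel in $M$, and $\pi\int L^2=\frac12\int\hat L^2\le1+\varepsilon$.

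**5. Nonmonotone characteristic functions.** The proof of Devroye's theorem is now complete. The monotonicity of $|\varphi|$ and the condition $\xi>0$ entered only through (6). Both can be dropped if we use an interval of frequencies in (5).

THEOREM 2. *Theorem 1 remains true without the assumptions that $|\varphi|$ is nonincreasing and that $\xi>0$.*

PROOF. Scale $K$ as in Step 1. It suffices to prove (6) for some $a\in(0,1)$ and $\gamma>0$. By continuity, there are $0<b<a<1$ and $\delta>0$ with $|1-\hat K|\ge\delta$ on $[b,a]$. Put $u=1/h$. Integrating (5) over $bu\le t\le au$ gives

$$2u\,J_n(K,h)\ge\delta\,\big(\Phi(bu)-\Phi(au)\big).$$

Under either variation condition, there is a $q>1$ such that $\Lambda(au)\ge q\Lambda(bu)>0$ for all large $u$. Since $\Lambda$ is nondecreasing, iterating this inequality shows that $\Lambda(u)/\log u\to\infty$. Thus, for large $u$,

$$\frac{\Phi(bu)}{\Phi(au)}\ge e^{(q-1)\Lambda(bu)}\ge1+u.$$

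Consequently, there is an $h_0>0$ such that $J_n(K,h)\ge(\delta/2)\Phi(a/h)$ for all $h\le h_0$.

Finally, $\hat K$ vanishes at infinity and $\varphi$ has unbounded support. We can therefore fix $t$ such that $\varphi(t)\ne0$ and $|\hat K(th)|\le1/2$ for all $h>h_0$. For these $h$, (5) gives

$$J_n(K,h)\ge\frac{|\varphi(t)|}{2}\ge\frac{|\varphi(t)|}{2\Phi(0)}\,\Phi(a/h).\qquad\square$$

REMARK 3. The equal mixture of the $N(-1,1)$ and $N(1,1)$ densities has $\varphi(t)=e^{-t^2/2}\cos t$, whose modulus is not monotone. Here $\Lambda(u)\sim u^2/2$ and $\int f^\alpha<\infty$ for all $\alpha>0$. By Theorem 2, $\rho\le\sqrt{\pi\int L^2}$ for this density too.
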